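# A Sharp Asymptotic Gap of e/2 Between Modified Coded Caching and the Uncoded-Placement Bound under Nonuniform File Popularity and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that delivers files of arbitrary popularity and size to $K$ cache-equipped users with independent, identically distributed requests. Deng and Dong compared the optimized modified coded caching scheme (MCCS) with a genie-based lower bound on the average rate under uncoded placement. They proved equality for two users and observed a very small gap in numerical examples. We determine how large the gap can be, up to an additive term. For all system parameters, the optimized MCCS has average rate at most $e/2\approx1.359$ times the bound, plus the largest file size. We then construct libraries of unequal file sizes for which every scheme with uncoded placement needs at least $e/2$ times the bound, minus five times the largest file size. Their rates grow without limit relative to the largest file, so the factor $e/2$ is the best possible. On these libraries the MCCS is asymptotically optimal under uncoded placement, and the bound is loose. Finally, for popularity-first placements, we show that shortening the zero-padded messages attains the bound for every number of users and every demand.

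## I. Introduction

Caches at the end users let a network move part of its traffic away from busy hours. Maddah-Ali and Niesen [2] showed that they also create coding opportunities, so that one transmission serves many users. The modified coded caching scheme (MCCS) of Yu, Maddah-Ali and Avestimehr [3] omits the transmissions that become redundant when requests coincide. For files of equal popularity and size, it is optimal among schemes with uncoded placement.

For nonuniform popularity and size, Deng and Dong [1] wrote both the rate of the MCCS and a genie-based lower bound as minimizations over the same placement variables. They proved that the two minima agree for two users [1, Theorem 5]. For more users, they found a very small gap numerically. Within the class of popularity-first placements, they traced the gap to zero-padding under redundant requests.

Two questions follow from this comparison. How large can the gap become? Can a better scheme close it? We answer both for the worst case over popularities and sizes, when the rate is large compared with one file.

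### A. Contributions

Let $\bar R^*_{\rm MCCS}$ be the average rate of the optimized MCCS and $\bar R^*_{\rm lb}$ the general lower bound of [1]. Let $\bar R^*$ be the optimal average rate under uncoded placement and $F_{\max}$ the largest file size. Theorem 1 shows that, for all system parameters,
$$\bar R^*_{\rm MCCS}\le \frac e2\,\bar R^*_{\rm lb}+F_{\max}.$$
It also gives $\bar R^*_{\rm MCCS}\le2.95\,\bar R^*_{\rm lb}$ with no additive term. For equal file sizes, a popularity-first placement meets both guarantees.

Theorem 2 gives libraries of unequal file sizes for which
$$\bar R^*\ge \frac e2\,\bar R^*_{\rm lb}-5F_{\max},\qquad \frac{\bar R^*}{F_{\max}}\to\infty .$$
Thus no uncoded placement and no delivery code, linear or not, can lower the factor $e/2$. On these libraries, asymptotically all of the gap is slack in the bound.

The gap between the two popularity-first problems of [1] has the opposite cause. Theorem 3 removes it completely by a small change to the delivery. This gives the exact memory-rate tradeoff within that class of placements, including the case of $K>2$ users with redundant requests left open in [1].

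### B. Related Works

The genie-based bound is the acyclic bound of index coding [6], brought to caching in [3], [4]. Sahraei, Quinton and Gastpar [5] developed it for nonuniform popularity and attained it for two files of equal size. Together with [1], theirs is the closest work to ours. Submodularity of entropy is known to improve on the acyclic bound for a fixed index coding instance [12]. Here the improvement must hold for every uncoded placement that fits in the caches.

Placement optimization for nonuniform libraries was studied in [7], [8]. Constant-gap results are known for arbitrary popularity with equal sizes [9], and for the peak rate with arbitrary sizes [10]. Their constants are much larger than ours. For uniform libraries the factor $2.00884$ is known [11]. The comparisons in [9]–[11] allow coded placement, so our results do not imply them. To our knowledge, the worst-case factor between the optimal uncoded-placement rate and the genie-based bound had not been determined.

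We borrow several ideas. Grouping unequal files or their pieces by size is familiar from [8], [10]. Lemma 4 adapts the chain-rule proof of Shearer's inequality [13]. The factor $e/(e-1)$ in Theorem 1 is the usual correlation-gap estimate [15]. The XOR identity in Theorem 3 is that of [3, Lemma 1], in a form covered by its extension to linear function retrieval [14]. Our step there is to apply it separately at each bit position.

### C. Organization and Notations

Section II gives the model. Section III describes the MCCS and a layered placement, and Section IV treats the converse bounds. Section V determines the worst-case gap. Section VI considers popularity-first placement, and Section VII concludes. The lemmas are proved in the appendices.

*Notations:* We write $[x]^+=\max\{x,0\}$, $\mathbf 1\{\cdot\}$ for an indicator, and $\oplus$ for bitwise XOR. We set $\binom kl=0$ for $l>k$.

## II. System Model

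A server holds independent files $W_1,\dots,W_N$, where $W_n$ consists of $F_n$ independent uniform bits. Put $F_{\max}=\max_nF_n$ and $F_{\rm tot}=\sum_nF_n$. The placement is uncoded: before the requests are known, each user $k\in\mathcal K=\{1,\dots,K\}$ stores a set $Z_k$ of at most $M$ library bits.

The requests $\mathbf d=(d_1,\dots,d_K)$ are independent of each other and of the files, with $\Pr(d_k=n)=p_n$ and $p_1\ge\dots\ge p_N$. Let $\mathcal D$ be the set of requested files, and put
$$h_n=\Pr(n\in\mathcal D)=1-(1-p_n)^K .$$
Given $\mathbf d$, the server broadcasts an arbitrary function $X$ of the library, of length $R(\mathbf d)$ bits. User $k$ must recover $W_{d_k}$ from $X$, $Z_k$ and $\mathbf d$.

As usual, files may be divided arbitrarily finely. Precisely, $\bar R^*$ is the infimum of $\mathbb E[R(\mathbf d)]/s$ over positive integers $s$ and over all schemes for file sizes $sF_n$ and cache size $sM$. Rounding subfile sizes costs $O(1)$ bits as $s\to\infty$, so we treat them as real numbers.

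## III. Cache Placement and Achievable Rate

### A. The Optimized MCCS

Split $W_n$ into subfiles $W_{n,\mathcal S}$, $\mathcal S\subseteq\mathcal K$, where $W_{n,\mathcal S}$ has size $a_{n,|\mathcal S|}$ and is cached by exactly the users in $\mathcal S$. We call $|\mathcal S|$ its *level*. File $n$ occupies
$$m_n(\mathbf a)=\sum_{l=0}^K l\binom Kl a_{n,l}$$
bits in all caches together. The feasible placements form the set
$$\mathcal F=\Big\{\mathbf a\ge0:\ \sum_l\binom Kl a_{n,l}=F_n\ \text{for all }n,\ \ \sum_nm_n(\mathbf a)\le KM\Big\}.$$
The *popularity-first* placements form the set
$$\mathcal Q=\{\mathbf a:\ a_{n,l}\ge a_{n+1,l}\ \text{for all }n<N,\ l\ge1\}.$$

Choose a leader group $\mathcal U$ with one requesting user for each file in $\mathcal D$. For every $\mathcal S$ that meets $\mathcal U$, the MCCS sends
$$C_{\mathcal S}=\bigoplus_{k\in\mathcal S}W_{d_k,\mathcal S\setminus\{k\}},$$
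with zeros appended to the shorter subfiles. Its average rate is [1]
$$\bar R_{\rm MCCS}(\mathbf a)=\mathbb E\sum_{\mathcal S\cap\mathcal U\neq\emptyset}\ \max_{k\in\mathcal S}a_{d_k,|\mathcal S|-1}.\tag{1}$$
Let $\bar R^*_{\rm MCCS}$ be the minimum of (1) over $\mathcal F$. This is problem **P4** of [1]. For equal file sizes, the minimum over $\mathcal F\cap\mathcal Q$ is problem **P0**.

### B. A Layered Placement

Define
$$\Delta_t=\frac{2(K+1)}{(t+1)(t+2)},\qquad t=1,\dots,K-1.$$
The next lemma gives a placement that sets aside $v_n$ uncached bits of file $n$ and cuts the remainders of all files at common thresholds.

**Lemma 1.** Let $m_n\ge0$ and $0\le v_n\le F_n$, with $\sum_nm_n\le KM$. Put
$$\Gamma_t=\max_n\Big[F_n-v_n-\frac{m_n}t\Big]^+,\qquad t=1,\dots,K.$$
There is a placement $\mathbf a'\in\mathcal F$ such that
$$\bar R_{\rm MCCS}(\mathbf a')\le\sum_nh_nv_n+\sum_{t=1}^{K-1}\Delta_t\Gamma_t+\Gamma_K.\tag{2}$$
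If the files have equal size, $\mathbf a'$ can be chosen in $\mathcal Q$.

*Proof:* See Appendix A. ∎

## IV. Converse Bounds for Uncoded Placement

### A. The Genie-Based Bound

Define
$$R_{\rm lb}(\mathcal D;\mathbf a)=\max_\pi\sum_{i=1}^{|\mathcal D|}\sum_{l=0}^K\binom{K-i}l a_{\pi(i),l},\tag{3}$$
where $\pi$ ranges over the orderings of $\mathcal D$. Under placement $\mathbf a$, every delivery scheme sends at least $R_{\rm lb}(\mathcal D;\mathbf a)$ bits [4], [5]. Put
$$\bar R_{\rm lb}(\mathbf a)=\mathbb E[R_{\rm lb}(\mathcal D;\mathbf a)],\qquad \bar R^*_{\rm lb}=\min_{\mathbf a\in\mathcal F}\bar R_{\rm lb}(\mathbf a).$$
This minimization is problem **P5** of [1]. For equal sizes it is **P1**, and its restriction to $\mathcal Q$ is **P2**. By [1, Lemmas 1 and 4] and the achievability of (1),
$$\bar R^*_{\rm lb}\le\bar R^*\le\bar R^*_{\rm MCCS}.\tag{4}$$

We extend the summands of (3) to real positions $x\ge0$ by
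$$f_l(x)=\prod_{j=0}^{l-1}\Big[1-\frac x{K-j}\Big]^+,\qquad \theta_n(x)=\sum_{l=0}^K\binom Kl a_{n,l}f_l(x).$$
For integers $0\le i\le K$ we have $f_l(i)=\binom{K-i}l/\binom Kl$. Hence (3) equals $\max_\pi\sum_i\theta_{\pi(i)}(i)$. A product of nonnegative, nonincreasing convex functions has the same three properties, so each $\theta_n$ has them too.

For $t=1,\dots,K-1$, put $\beta_t=\frac1{t+1}+\frac1{t+2}$ and
$$x_t=1+\sum_{s=t+1}^{K-1}\Delta_s+\frac{\Delta_t}2=(K+1)\beta_t-1.\tag{5}$$
The second equality follows by telescoping. The next two lemmas connect (3) with (2).

**Lemma 2.** For every $\mathbf a\in\mathcal F$, there are nonnegative numbers $g_1,\dots,g_{K-1}$ and $u_1,\dots,u_N$ such that $\theta_n(x_t)\le g_t+u_n$ for all $n,t$, and
$$\sum_{t=1}^{K-1}\Delta_tg_t+\sum_nh_nu_n\le\bar R_{\rm lb}(\mathbf a).$$

*Proof:* See Appendix B. ∎

**Lemma 3.** For $1\le t\le K-1$ and $0\le l\le K$,
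$$1-\frac lt\le\frac e2f_l(x_t).$$

*Proof:* See Appendix C. ∎

### B. A Bound for Many Users

The bound (3) uses one requesting user per file. The following bound averages over all of them. It assumes no symmetry of the placement.

**Lemma 4.** Suppose that all $p_n>0$. Let $\mu$ and $\lambda_1,\dots,\lambda_N$ satisfy $0\le\lambda_n\le\mu$ and
$$q\sum_n[\lambda_n-\mu q]^+\le1-q\qquad\text{for all }q\in[0,1].\tag{6}$$
Then
$$(1+\mu)\bar R^*\ge\sum_n\lambda_nF_n-\mu M-2F_{\rm tot}\sum_n\frac{\lambda_n}{\sqrt{Kp_n}}.\tag{7}$$

*Proof:* See Appendix D. ∎

## V. Worst-Case Gap Characterization

### A. An Upper Bound for All Systems

**Theorem 1.** For any $K$, $N$, popularities, file sizes and cache size,
$$\bar R^*_{\rm MCCS}\le\frac e2\bar R^*_{\rm lb}+\min\Big\{F_{\max},\ \frac e{e-1}\bar R^*_{\rm lb}\Big\}.\tag{8}$$
For equal file sizes, the same bound holds for the MCCS optimized over popularity-first placements.

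*Proof:* Let $\mathbf a$ attain $\bar R^*_{\rm lb}$, put $m_n=m_n(\mathbf a)$, and take $g_t,u_n$ from Lemma 2. Multiplying Lemma 3 by $\binom Kla_{n,l}$ and summing over $l$ gives
$$F_n-\frac{m_n}t\le\frac e2\theta_n(x_t)\le\frac e2(g_t+u_n),\qquad 1\le t<K.$$
Since $f_l(1)=1-l/K$, we also have $F_n-m_n/K=\theta_n(1)$.

Fix $\tau\ge0$ and apply Lemma 1 with
$$v_n=\min\Big\{F_n,\ \frac e2u_n+[\theta_n(1)-\tau]^+\Big\}.$$
Files with $v_n=F_n$ contribute zero to every $\Gamma_t$. The relations above therefore give $\Gamma_t\le\frac e2g_t$ for $t<K$, and $\Gamma_K\le\tau$. By Lemmas 1 and 2,
$$\bar R_{\rm MCCS}(\mathbf a')\le\frac e2\bar R^*_{\rm lb}+\tau+\sum_nh_n[\theta_n(1)-\tau]^+.\tag{9}$$
Taking $\tau=F_{\max}$ gives the first bound in (8).

For the second, let $\eta(s)=\sum_{n:\theta_n(1)>s}h_n$, and let $\tau$ be the least $s\ge0$ with $\eta(s)\le1$. The last two terms of (9) then sum to $\int_0^\infty\min\{1,\eta(s)\}\,ds$. Since $h_n\le Kp_n$,
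$$\Pr\Big(\max_{n\in\mathcal D}\theta_n(1)>s\Big)=1-\Big(1-\sum_{n:\theta_n(1)>s}p_n\Big)^K\ge1-e^{-\eta(s)}\ge\Big(1-\frac1e\Big)\min\{1,\eta(s)\}.$$
Integrate over $s$ and use $R_{\rm lb}(\mathcal D;\mathbf a)\ge\max_{n\in\mathcal D}\theta_n(1)$. This bounds those two terms by $\frac e{e-1}\bar R^*_{\rm lb}$.

The statement for equal sizes follows from the last part of Lemma 1. ∎

### B. Libraries That Attain the Factor

Fix an integer $J\ge2$, let $F$ be a positive common multiple of $2,\dots,J$, and put $L=\sum_{j=2}^J1/j$. Consider the following system:

- For each $j=2,\dots,J$, class $j$ consists of $Jj$ files of size $F/j$.
- All files are equally popular.
- The cache size is $M=JLF$, and there are $K\ge4J^9$ users.

**Theorem 2.** For this system,
$$\bar R^*_{\rm lb}\le\frac{L+2}eF,\qquad \bar R^*\ge\frac{L-3}2F.\tag{10}$$
Consequently,
$$\frac e2\bar R^*_{\rm lb}-5F_{\max}\le\bar R^*\le\bar R^*_{\rm MCCS}\le\frac e2\bar R^*_{\rm lb}+F_{\max}.\tag{11}$$
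As $J\to\infty$, we have $\bar R^*/F_{\max}\to\infty$, $\bar R^*/\bar R^*_{\rm lb}\to e/2$, and $\bar R^*_{\rm MCCS}/\bar R^*\to1$.

*Proof:* We prove the two parts of (10) in turn.

*1) The genie-based bound.* For a file $n$ in class $j$, take
$$a_{n,l}=\frac Fj\Big(\frac1j\Big)^l\Big(1-\frac1j\Big)^{K-l}.$$
Its subfiles have total size $F/j$, and each user caches $F/j^2$ of its bits. Each cache thus holds $\sum_jJj\cdot F/j^2=M$ bits, so $\mathbf a\in\mathcal F$. For integers $1\le i\le K$, the binomial theorem gives
$$\theta_n(i)=\frac Fj\Big(1-\frac1j\Big)^i\le\frac Fje^{-i/j}.$$
The function $y\mapsto ye^{-iy}$ has maximum $1/(ei)$ and decreases for $y\ge1/i$. Hence every file satisfies $\theta_n(i)\le F/(ei)$, and $\theta_n(i)\le(F/J)e^{-i/J}$ when $i>J$. For every $\mathcal D$,
$$R_{\rm lb}(\mathcal D;\mathbf a)\le\sum_{i=1}^J\frac F{ei}+\sum_{i>J}\frac FJe^{-i/J}\le\frac{(L+1)F}e+\frac Fe .$$

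*2) The optimal rate.* Apply Lemma 4 with $\mu=1/(2J)$ and with $\lambda_n=1/(Jj)\le\mu$ in class $j$. Then
$$\sum_n[\lambda_n-\mu q]^+=\sum_{j=2}^J\Big[1-\frac{jq}2\Big]^+ .$$
If no term is positive, (6) is immediate. Otherwise, let $k\ge2$ be the last index with a positive term. Then (6) follows from
$$q+q\sum_{j=2}^k\Big(1-\frac{jq}2\Big)=kq-\frac{q^2(k^2+k-2)}4\le kq-\frac{(kq)^2}4\le1.$$

Next, $\sum_n\lambda_nF_n=LF$ and $\mu M=LF/2$. Since $N\le J^3$, $F_{\rm tot}\le J^2F$ and $\sum_n\lambda_n\le J$, the last quantity subtracted in (7) is at most $2J^3F\sqrt{J^3/K}\le F$. Therefore
$$(1+\mu)\bar R^*\ge(L/2-1)F.$$
For $L\ge2$, use $1/(1+\mu)\ge1-\mu$ and $\mu L\le1$ to obtain $\bar R^*\ge(L-3)F/2$. For $L<2$ that inequality is trivial.

Finally, $F_{\max}=F/2$, so (10) gives the first inequality of (11). The others are (4) and Theorem 1. The limits follow because $\bar R^*/F_{\max}\ge L-3\to\infty$. ∎

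**Corollary 1.** The number $e/2$ is the least $c$ for which some constant $C$ makes
$$\bar R^*_{\rm MCCS}\le c\,\bar R^*_{\rm lb}+CF_{\max}$$
hold for all systems of Section II. The same is true with $\bar R^*$ in place of $\bar R^*_{\rm MCCS}$.

**Remark 1.** Informally, a file of which each user caches a small fraction $q$ contributes about $e^{-qx}$ of its size to (3) at position $x$. The layered placement pays as though this fraction were $[1-qx/2]^+$. The largest ratio of the two is $\max_y(1-y/2)e^y=e/2$, reached at $y=qx=1$. Our libraries have $qx\approx1$ over many scales at once. The convergence we prove is only logarithmic in $J$, so it is consistent with the small gaps computed for small systems in [1].

## VI. Memory-Rate Tradeoff for Popularity-First Placement

Write $\mathcal D=\{n_1<\dots<n_r\}$, and let $k_i$ be the leader for file $n_i$. We change the delivery as follows.

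***Truncated delivery:*** For each $\mathcal S$ that meets $\mathcal U$, let $i$ be the least index with $k_i\in\mathcal S$. Send only the first $a_{n_i,|\mathcal S|-1}$ bits of $C_{\mathcal S}$.

**Theorem 3.** For every $K$, every $\mathbf a\in\mathcal F\cap\mathcal Q$ and every demand, truncated delivery serves all users with exactly $R_{\rm lb}(\mathcal D;\mathbf a)$ bits. In particular, for equal file sizes, **P2** is the exact memory-rate tradeoff under popularity-first placement.

*Proof:* There are $\binom{K-i}l$ sets of size $l+1$ whose first leader is $k_i$. The number of bits sent is therefore $\sum_{i,l}\binom{K-i}la_{n_i,l}$, which is at most (3). Since (3) is a converse, it remains to prove decodability.

The level-0 subfile of each requested file is sent in full. Fix a level $l\ge1$ and a bit position $j\le a_{n_1,l}$. Because $\mathbf a\in\mathcal Q$, the requested files with $a_{n,l}\ge j$ form an initial segment $\mathcal A=\{n_1,\dots,n_s\}$. Put $\mathcal U'=\{k_1,\dots,k_s\}$. Using lowercase letters for the $j$th bits, for $|\mathcal S|=l+1$ we have
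$$c_{\mathcal S}=\bigoplus_{k\in\mathcal S:\ d_k\in\mathcal A}w_{d_k,\mathcal S\setminus\{k\}}.$$
This bit is sent whenever $\mathcal S$ meets $\mathcal U'$.

Suppose that $\mathcal S$ does not meet $\mathcal U'$, and put $\mathcal B=\mathcal S\cup\mathcal U'$. Let $\mathcal V$ range over the $s$-subsets of $\mathcal B$ that contain one user requesting each file of $\mathcal A$. Then
$$\bigoplus_{\mathcal V}c_{\mathcal B\setminus\mathcal V}=0.\tag{12}$$
Indeed, the expansion of (12) has one term $w_{d_k,\mathcal B\setminus(\mathcal V\cup\{k\})}$ for each pair $(\mathcal V,k)$ with $k\in\mathcal B\setminus\mathcal V$ and $d_k\in\mathcal A$. Exchanging $k$ with the member of $\mathcal V$ that has the same request matches these terms in equal pairs.

In (12), the choice $\mathcal V=\mathcal U'$ contributes $c_{\mathcal S}$. For every other choice, $\mathcal B\setminus\mathcal V$ meets $\mathcal U'$, so the corresponding bit was sent. Thus every user can reconstruct every message of level $l\ge1$. User $k\in\mathcal S$ then cancels its cached terms from $C_{\mathcal S}$ and obtains $W_{d_k,\mathcal S\setminus\{k\}}$. ∎

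**Remark 2.** The restriction to $\mathcal Q$ matters even for $K=2$. Take three files of unit size, $\mathbf p=(3/5,1/5,1/5)$ and $M=2$. Caching file 1 at both users, with complementary halves of the other files, gives average rate $8/25$. Yet every $\mathbf a\in\mathcal F\cap\mathcal Q$ satisfies
$$\bar R_{\rm lb}(\mathbf a)=\sum_nh_na_{n,0}+\frac{21a_{1,1}+3a_{2,1}+a_{3,1}}{25}\ge\frac13\sum_n(a_{n,0}+a_{n,1})\ge\frac13 .$$
This contradicts the two-user optimality of popularity-first placement stated in [1, Theorems 1 and 2]. The exchange argument there can make $a_{n,0}$ negative. We do not use those theorems, and [1, Theorem 5] is unaffected.

## VII. Conclusion

For arbitrary popularities and sizes, the optimized MCCS is within a factor $e/2$ of the genie-based bound, plus one largest file. No scheme with uncoded placement can guarantee a smaller factor. On our extremal libraries the gap is due to the bound, whereas within popularity-first placements it is due to the delivery and can be removed.

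Our construction uses unequal file sizes, and we have not determined the best asymptotic factor for equal sizes. We also leave open whether the additive term in (8) can be dropped.

## Appendix A: Proof of Lemma 1

Put $G_n=F_n-v_n$ and $\Phi(t)=\max_n[tG_n-m_n]^+$. The function $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$ and $\Phi(t)=t\Gamma_t$. Hence the numbers
$$\sigma_l=\Phi(l+1)-\Phi(l),\qquad 0\le l<K,$$
are nonnegative and nondecreasing. Set $\sigma_{-1}=0$ and $\sigma_K=\infty$.

Assign $v_n$ bits of file $n$ to level 0. Identify the rest with $[0,G_n]$, and assign the part lying in $[\sigma_{l-1},\sigma_l)$ to level $l$. Split the bits of level $l$ evenly among the $\binom Kl$ user subsets. This defines $\mathbf a'$.

For $l<K$, file $n$ has $[G_n-\sigma_l]^+$ bits above level $l$. If $t$ is the number of indices $0\le l<K$ with $\sigma_l<G_n$, then
$$m_n(\mathbf a')=\sum_{l=0}^{K-1}[G_n-\sigma_l]^+=tG_n-\Phi(t)\le m_n.$$
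Thus $\mathbf a'\in\mathcal F$.

Put $\rho_l=\binom K{l+1}/\binom Kl=(K-l)/(l+1)$. At level 0 the MCCS sends one subfile per leader, for a total of at most $\sum_{n\in\mathcal D}v_n+\rho_0\sigma_0$ bits. At level $1\le l<K$ it sends at most $\binom K{l+1}$ messages, each of length at most $(\sigma_l-\sigma_{l-1})/\binom Kl$. Taking expectations and summing by parts twice gives
$$\begin{aligned}\bar R_{\rm MCCS}(\mathbf a')-\sum_nh_nv_n&\le\sum_{l=0}^{K-1}\rho_l(\sigma_l-\sigma_{l-1})=\sum_{l=0}^{K-1}\frac{K+1}{(l+1)(l+2)}\,\sigma_l\\&=\sum_{t=1}^{K-1}\frac{2(K+1)}{t(t+1)(t+2)}\,\Phi(t)+\frac{\Phi(K)}K .\end{aligned}$$
This is (2).

For equal file sizes, first permute the pairs $(m_n,v_n)$ so that $v_1\le\dots\le v_N$. This leaves every $\Gamma_t$ unchanged. It does not increase $\sum_nh_nv_n$, since $h_1\ge\dots\ge h_N$. Now $G_1\ge\dots\ge G_N$, so the construction gives $\mathbf a'\in\mathcal Q$. ∎

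## Appendix B: Proof of Lemma 2

By linear programming duality, it suffices to prove
$$\sum_{n,t}z_{n,t}\,\theta_n(x_t)\le\bar R_{\rm lb}(\mathbf a)\tag{13}$$
whenever $z_{n,t}\ge0$, $\sum_tz_{n,t}\le h_n$ and $\sum_nz_{n,t}\le\Delta_t$. Files with $h_n=0$ may be ignored.

Give file $n$ the label $t$ with probability $z_{n,t}/h_n$, and no label with the remaining probability. Draw the labels independently of each other and of the requests. Order $\mathcal D$ by decreasing label, break ties uniformly at random, and put unlabeled files last.

For $n\ne n'$,
$$\Pr(n\notin\mathcal D,\ n'\notin\mathcal D)=(1-p_n-p_{n'})^K\le(1-h_n)(1-h_{n'}).$$
Equivalently, $\Pr(n'\in\mathcal D\mid n\in\mathcal D)\le h_{n'}$.

The event that $n$ is requested and has label $t$ has probability $z_{n,t}$. Given this event, the expected position of $n$ is at most
$$1+\sum_{n'\ne n}\Big(\sum_{s>t}z_{n',s}+\frac{z_{n',t}}2\Big)\le x_t,$$
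by (5). As $\theta_n$ is convex and nonincreasing, Jensen's inequality shows that the conditional expected contribution of $n$ to the sum in (3) is at least $\theta_n(x_t)$. Unlabeled files contribute nonnegative amounts. The maximum in (3) is at least the value of this random ordering, which proves (13). ∎

## Appendix C: Proof of Lemma 3

Only $l<t$ needs proof. Write $\beta=\beta_t$ and, using (5),
$$s_j=\frac{x_t}{K-j}=\beta+\frac{(j+1)\beta-1}{K-j},\qquad\text{so that}\qquad f_l(x_t)=\prod_{j<l}[1-s_j]^+ .$$

We have $1-\beta=(t^2+t-1)/(t^2+3t+2)$. The series for $e^{2/t}$ gives
$$(t^2+t-1)e^{2/t}\ge(t^2+t-1)\Big(1+\frac2t+\frac2{t^2}+\frac1{t^3}\Big)=t^2+3t+3+\frac1t-\frac1{t^2}-\frac1{t^3}\ge t^2+3t+2 .$$
Hence $1-\beta\ge e^{-2/t}$.

If $l\beta\le1$, then $s_j\le\beta$ for all $j<l$. Using $e^y\ge1+y$ at $y=1-2l/t$, we get
$$f_l(x_t)\ge(1-\beta)^l\ge e^{-2l/t}\ge\frac2e\Big(1-\frac lt\Big).$$

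The remaining values follow by induction. Suppose that the claim holds for $l$, with $l+1<t$ and $(l+1)\beta>1$. Since $t-l\le K-l$,
$$(t-l)s_l\le(t-l)\beta+(l+1)\beta-1=(t+1)\beta-1<1.$$
Therefore
$$f_{l+1}(x_t)=(1-s_l)f_l(x_t)\ge\frac{t-l-1}{t-l}\cdot\frac2e\cdot\frac{t-l}t=\frac2e\Big(1-\frac{l+1}t\Big).\qquad∎$$

## Appendix D: Proof of Lemma 4

Both sides of (7) scale linearly with the file and cache sizes. It is therefore enough to prove (7) with $\mathbb E[R(\mathbf d)]$ in place of $\bar R^*$, for an arbitrary scheme.

For a library bit $b$, let $\mathcal S_b$ be the set of users that cache it, and put $q_b=|\mathcal S_b|/K$. Then $\sum_bq_b\le M$. List the library bits in nonincreasing order of $q_b$. For a fixed demand, define
$$r_b=I(X;b\mid\text{all bits before }b)\in[0,1].$$
The chain rule gives $\sum_br_b\le H(X)\le R(\mathbf d)$.

*1) One user.* Suppose that $d_k=n$. Let $T$ be a final segment of the list, let $P$ be its complement, and put $B=T\cap(W_n\cup Z_k)$. The bits in $P$ and $B\cap Z_k$ include all of $Z_k$. Decodability and the independence of the bits give
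$$I(X;B\mid P)\ge I(X;B\setminus Z_k\mid P,\,B\cap Z_k)=|B\setminus Z_k|.$$

For any set $C$ of bits not containing $b$, we have $I(X;b\mid C)=1-H(b\mid X,C)$, which is nondecreasing in $C$. Expanding $I(X;B\mid P)$ by the chain rule in list order thus gives $I(X;B\mid P)\le\sum_{b\in B}r_b$. Combining the two bounds,
$$\sum_{b\in T}r_b\,\mathbf 1\{k\in\mathcal S_b\}\ge\sum_{b\in T\cap W_n}(1-r_b)\,\mathbf 1\{k\notin\mathcal S_b\}.\tag{14}$$

*2) Weights.* Put $\omega_n(q)=[\lambda_n-\mu q]^+/(1-q)$ for $q<1$, and $\omega_n(1)=0$. Since $\lambda_n\le\mu$, this function is nonincreasing and takes values in $[0,\lambda_n]$. The sequence $\omega_n(q_b)$ is therefore nondecreasing along the list, and so is a nonnegative combination of indicators of final segments. Taking the same combination of (14) gives
$$\sum_b\omega_n(q_b)\,r_b\,\mathbf 1\{k\in\mathcal S_b\}\ge\sum_{b\in W_n}\omega_n(q_b)(1-r_b)\,\mathbf 1\{k\notin\mathcal S_b\}.\tag{15}$$

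*3) Averaging.* Sum (15) over the users that request $n$, and divide by $Kp_n$. The two indicators become
$$\frac{|\{k\in\mathcal S_b:d_k=n\}|}{Kp_n}\qquad\text{and}\qquad\frac{|\{k\notin\mathcal S_b:d_k=n\}|}{Kp_n}.$$
The placement does not depend on the requests. These two variables therefore have means $q_b$ and $1-q_b$, and each has variance at most $1/(Kp_n)$. Their coefficients lie in $[0,\lambda_n]$ for every demand. By the Cauchy–Schwarz inequality, replacing the variables by their means causes a total expected error of at most
$$\varepsilon_n=\frac{2\lambda_nF_{\rm tot}}{\sqrt{Kp_n}}.$$
With $\bar r_b=\mathbb E[r_b]$, we obtain
$$\sum_bq_b\,\omega_n(q_b)\,\bar r_b+\varepsilon_n\ge\sum_{b\in W_n}[\lambda_n-\mu q_b]^+(1-\bar r_b)\ge\sum_{b\in W_n}(\lambda_n-\mu q_b-\mu\bar r_b).$$

Now sum over $n$. Condition (6) gives $q\sum_n\omega_n(q)\le1$ for all $q\in[0,1]$. Hence
$$(1+\mu)\sum_b\bar r_b\ge\sum_n\lambda_nF_n-\mu M-\sum_n\varepsilon_n .$$
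Since $\sum_b\bar r_b\le\mathbb E[R(\mathbf d)]$, this proves (7). ∎
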